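# The Minimum of the Expectation Propagation Energy in Spike-and-slab Regression with Wide Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent forms of expectation propagation (EP) descend an energy that is bounded from below. We ask what lies at the bottom of this energy in spike-and-slab regression. We assume an $n\times d$ design with independent Gaussian entries, data drawn from the model and known hyperparameters. We let $\ell=\log(d/n)\to\infty$ with $\ell\le\sqrt n$, and keep the sparsity and the slab variance in ranges that are polynomial in $d/n$. The minimum energy is then $\frac n2\log(2\pi\sigma^2)+(c+o_P(1))\,n(\log\ell)^2/\ell$. Here $c=7/8$ for unconstrained EP, and $c=3/8$ when site and cavity precisions must be nonnegative. In both cases every global minimizer fits almost all of the noise. In particular, the EP fixed point of lowest energy overestimates the evidence by a factor $e^{n/2+o_P(n)}$, although the exact posterior recovers the signal. We make no claim about which fixed point a given initialization reaches.

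## 1 Introduction

Many deterministic methods for approximate Bayesian inference replace integration by the optimization of an energy. For expectation propagation (EP), the energy has three uses [1]. Its value at a fixed point estimates the negative log evidence. It ranks fixed points, and Minka [1, Section 3.3] proposes to regard the lowest one as the best. It can also be decreased by double-loop algorithms when the ordinary updates oscillate [2, 3].

Hernández-Lobato and Hernández-Lobato [4] give such an algorithm for the linear regression model with spike-and-slab priors (LRMSSP). They constrain the precisions to be positive, and they bound the energy from below by $\frac n2\log(2\pi\sigma^2)-\frac d2\log2$. This bound involves neither the data nor the prior. Its first term is the negative log likelihood of a perfect fit, which is exactly what the prior should rule out when $d\gg n$. How close to that value does the energy get?

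In this work we answer the question for Gaussian designs and data drawn from the model, when $d/n\to\infty$ under the growth conditions (3) below. The minimum is within $o(n)$ of the value of a perfect fit, and we find the next term with its exact constant. We do so both for the unconstrained energy and for the energy of [4] with its positivity margin sent to zero. It follows that the energy ranks an overfitted fixed point ahead of every fixed point that denoises the targets correctly. The same failure occurs at large fixed ratios $d/n$. We also prove a data-dependent lower bound that holds for every design.

The closest earlier results point in the opposite direction. For large random designs, EP is usually reduced to its self-averaging or TAP form [5]. For spherical priors, the global optimum of the TAP free energy gives the correct evidence [6, 7]. For product priors, under regularity conditions, it has a local minimizer with asymptotically correct marginals [8]. Large errors in the EP evidence have been shown on specially constructed problems [9]. We know of no earlier evaluation of the minimum of the EP energy in the LRMSSP. The main difference from TAP is that EP optimizes over a full covariance matrix, so it can place large variances along a sparse vector that the design almost annihilates.

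## 2 The Model and Its EP Energy

The targets are $y=Xw+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_n)$ and $X$ has nonzero columns $X_1,\dots,X_d$. The coefficients are independent with prior
$$f=(1-p)\,\delta_0+p\,\mathcal N(0,v_s),\qquad 0<p<1 .$$
For $v=\{v_1,v_2\}$ with $v_1,v_2\in\mathbb R^d$, let $g_{v,i}(t)=\exp(v_{1i}t-\frac12v_{2i}t^2)$. Following [4], define
$$Z(\tilde v)=\int\mathcal N(y|Xw,\sigma^2I)\prod_ig_{\tilde v,i}(w_i)\,dw,\quad \hat Z(\hat v)=\prod_i\int g_{\hat v,i}\,df,\quad \tilde Z(v)=\prod_i\int g_{v,i}(t)\,dt .$$
For $v=\hat v+\tilde v$ with $v_2\succ0$, the energy is
$$E(v,\hat v,\tilde v)=-\log Z(\tilde v)-\log\hat Z(\hat v)+\log\tilde Z(v),\tag{1}$$
with value $-\infty$ if $Z$ or $\hat Z$ diverges.

Let $\mathcal Q$ be the Gaussian normalized by $Z$, and let $\mathcal P_i\propto g_{\hat v,i}f$. An *EP fixed point* is a point of finite energy at which, for every $i$, the $i$-th marginal of $\mathcal Q$, the distribution $\mathcal P_i$ and the normalized $g_{v,i}$ have the same mean and variance. The site precisions $\tilde v_{2i}$ and cavity precisions $\hat v_{2i}$ may have either sign. At a fixed point, $e^{-E}$ is the EP estimate of the evidence $\mathcal P(y|X)$.

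Double-loop algorithms maximize (1) over the splittings of $v$ and decrease the result in $v$. We measure the result from the value of a perfect fit:
$$D_{\rm u}(v)=\sup_{\hat v+\tilde v=v}E(v,\hat v,\tilde v)-\frac n2\log(2\pi\sigma^2).\tag{2}$$
For $\varepsilon\ge0$ and $v_2\succeq3\varepsilon$, let $D_\varepsilon(v)$ be the same quantity under the constraints $\hat v_2,\tilde v_2\succeq\varepsilon$. The algorithm of [4] decreases $D_\varepsilon$ for a small $\varepsilon>0$. A star denotes the infimum over $v$.

## 3 The Minimum of the Energy

Let the entries of $X$ be independent $\mathcal N(0,1/n)$ variables. Draw $w^0$ from the prior, set $y=Xw^0+\xi$, and form the energy with the true $p$, $v_s$ and $\sigma$. Write
$$\ell=\log(d/n),\qquad b=\log\ell,\qquad \Delta=nb^2/\ell .$$
We let $n\to\infty$ and assume that, for some constant $A$,
$$\ell\to\infty,\qquad \ell\le\sqrt n,\qquad e^{-A\ell}\le p\le e^{-(1+1/A)\ell},\qquad \ell^2\le v_s/\sigma^2\le e^{A\ell}.\tag{3}$$
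Thus $\Delta=o(n)$, and the expected number of nonzero coefficients is $pd\le ne^{-\ell/A}$. One example is $d=n^2$, $pd=\sqrt n$, $v_s/\sigma^2=n$. The ratio $d/n$ may also grow arbitrarily slowly.

**Theorem 1.** *For any fixed data and hyperparameters, $D_{\rm u}^\star$ and $D_0^\star$ are attained, every minimizer of $D_{\rm u}$ gives an EP fixed point, and $D_\varepsilon^\star\to D_0^\star$ as $\varepsilon\downarrow0$. For the random data above, under (3),*
$$D_0^\star/\Delta\to\tfrac38\qquad\text{and}\qquad D_{\rm u}^\star/\Delta\to\tfrac78\qquad\text{in probability.}$$

Sections 3.1 to 3.3 prove the first sentence and hold for every design. Sections 3.4 and 3.5 prove the limits. Rescaling $y$ and $w$ leaves $D_{\rm u}^\star$ and $D_0^\star$ unchanged, so the proofs take $\sigma=1$. The letter $C$ denotes constants that do not depend on $n$.

### 3.1 The Energy in Terms of Moments

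We use the moment form of the energy [3], extended to cover the constraints. A *state* $\omega$ consists of a Gaussian $\mathcal N(m,\Sigma)$ with $\Sigma\succ0$, together with distributions $q_i$ with means $m_i$ and finite variances $\hat s_i$. It is *matched* if $\Sigma_{ii}=\hat s_i$ for all $i$. Put $s_i=\max(\Sigma_{ii},\hat s_i)$ and
$$F(\omega)=\frac12\|y-Xm\|^2+\frac12\operatorname{tr}(X\Sigma X^{\rm T})+\frac12\log\frac{\prod_is_i}{\det\Sigma}+\sum_i\mathrm{KL}(q_i\|f).\tag{4}$$
All four terms are nonnegative, the third by Hadamard's inequality. We claim that
$$D_0^\star=\inf_\omega F(\omega),\qquad D_{\rm u}^\star=\inf_{\omega\text{ matched}}F(\omega).\tag{5}$$

Apply the Gibbs variational inequality to $Z$ with $\mathcal N(m,\Sigma)$, and to $\hat Z$ with the $q_i$. This gives
$$E-\frac n2\log2\pi\le F(\omega)+\frac12\sum_i\Big[\tilde v_{2i}\Sigma_{ii}+\hat v_{2i}\hat s_i-1-\log(v_{2i}s_i)+v_{2i}\Big(m_i-\frac{v_{1i}}{v_{2i}}\Big)^2\Big],\tag{6}$$
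with equality if $\omega$ consists of $\mathcal Q$ and the $\mathcal P_i$. Let $v(\omega)$ have components $v_{1i}=m_i/s_i$ and $v_{2i}=1/s_i$. At this point the brackets vanish if $\omega$ is matched, and they are nonpositive if $\hat v_2,\tilde v_2\succeq0$. Hence $D_0(v(\omega))\le F(\omega)$ for all states, and $D_{\rm u}(v(\omega))\le F(\omega)$ for matched states.

Conversely, fix $v$. As a function of $\tilde v$, the energy is upper semicontinuous by Fatou's lemma. It is finite exactly on the open set where $X^{\rm T}X+\operatorname{diag}(\tilde v_2)\succ0$ and $\hat v_2\succ-1/v_s$, and there it is smooth and strictly concave. This set contains $v/2$, and $\tilde v_2$ is bounded on it. Since $Z$ decreases in $\tilde v_2$ and $\hat Z\ge(1-p)^d$, the energy tends uniformly to $-\infty$ as $\|\tilde v_1\|\to\infty$. So each inner problem has a unique maximizer.

Stationarity in $\tilde v_1$ makes the means of $\mathcal Q$ and the $\mathcal P_i$ agree at the maximizer. They therefore form a state $\omega(v)$. The derivative in $\tilde v_{2i}$ is then $\frac12(\Sigma_{ii}-\hat s_i)$. Without constraints it vanishes, so $\omega(v)$ is matched and the brackets in (6) are nonnegative.

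With constraints, $\Sigma_{ii}<\hat s_i$ forces $\tilde v_{2i}=\varepsilon$, and $\Sigma_{ii}>\hat s_i$ forces $\hat v_{2i}=\varepsilon$. The $i$-th bracket is therefore at least $(v_{2i}-\varepsilon)s_i-1-\log(v_{2i}s_i)$. Using $t-1\ge\log t$ and $v_{2i}-\varepsilon\ge\frac23v_{2i}$, we obtain
$$D_{\rm u}(v)\ge F(\omega(v)),\qquad D_\varepsilon(v)\ge F(\omega(v))-\frac12\sum_i\min\big(\varepsilon s_i,\log\tfrac32\big),\tag{7}$$
where each $\omega(v)$ comes from the corresponding inner problem. This proves (5).

### 3.2 Lower Bound for an Arbitrary Design

Fix a state with $F<\infty$ and a number $\Lambda\ge0$. Define
$$\theta=1+2\Lambda,\qquad \rho_i=\frac{m_i^2}{m_i^2+s_i},\qquad \gamma_i=s_i+\theta m_i^2,\qquad c_\Lambda=\log(1-p+pe^\Lambda).$$
The prior enters through the inequality
$$\mathrm{KL}(q_i\|f)+c_\Lambda\ \ge\ \Lambda\rho_i-\tfrac12\log(1-\rho_i)\ \ge\ \tfrac12\log(\gamma_i/s_i).\tag{8}$$
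The case $\Lambda=0$ was suggested by the conservativeness of Student's test for Gaussian scale mixtures [10].

To prove (8), write $q_i=(1-\tau)\delta_0+\tau q'$, where $q'$ has no atom at zero. Then
$$\mathrm{KL}(q_i\|f)=\mathrm{kl}(\tau\|p)+\tau\,\mathrm{KL}(q'\|\mathcal N(0,v_s)),$$
and the Bernoulli divergence satisfies $\mathrm{kl}(\tau\|p)\ge\Lambda\tau-c_\Lambda$. Let $q'$ have mean $\mu$ and variance $t$, and put $\rho'=\mu^2/(\mu^2+t)$. Since Gaussians maximize entropy,
$$\mathrm{KL}(q'\|\mathcal N(0,v_s))\ge\frac12\Big[\frac{\mu^2+t}{v_s}-1+\log\frac{v_s}t\Big]\ge-\frac12\log(1-\rho').$$
Also $\rho_i\le\tau\rho'\le\tau$, and convexity gives $-\tau\log(1-\rho')\ge-\log(1-\tau\rho')$. This proves the first inequality in (8). The second follows from $2\Lambda\rho_i\ge\log(1+2\Lambda\rho_i)$.

Now let $\Gamma=\operatorname{diag}(\gamma)$, $R=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ and $J(R)=\operatorname{tr}R-d-\log\det R\ge0$. Insert (8) into (4) and use $R_{ii}\le1-\theta m_i^2/\gamma_i$. With $F_\Lambda=F+dc_\Lambda$, this yields
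$$2F_\Lambda\ge\|y-Xm\|^2+\theta\sum_i\frac{m_i^2}{\gamma_i}+\operatorname{tr}(X\Sigma X^{\rm T})+J(R),\qquad F_\Lambda\ge\Lambda\sum_i\rho_i.\tag{9}$$
For any symmetric $M\succ-I$, nonnegativity of $J$ at $(I+M)^{1/2}R(I+M)^{1/2}$ reads
$$J(R)+\operatorname{tr}(MR)\ge\log\det(I+M).\tag{10}$$
Take $M=\Gamma^{1/2}X^{\rm T}X\Gamma^{1/2}$, and minimize the first two terms of (9) over $m$ with $\Gamma$ held fixed. The result is
$$2F_\Lambda\ge y^{\rm T}(I+X\Gamma X^{\rm T}/\theta)^{-1}y+\log\det(I+X\Gamma X^{\rm T}).\tag{11}$$
By concavity, an EP fixed point solves its own inner problem. So the case $\Lambda=0$ shows that the evidence reported by any EP fixed point is at most $\sup_\Gamma\mathcal N(y|0,\sigma^2I+X\Gamma X^{\rm T})$, taken over positive diagonal $\Gamma$. This is the optimized evidence of sparse Bayesian learning [11].

### 3.3 Existence of Minimizers and the Role of $\varepsilon$

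Take a minimizing sequence of states for either problem in (5). By (11) with $\Lambda=0$, we have $\log(1+\gamma_i\|X_i\|^2)\le2F$. Thus $m$, $s$ and $\Sigma$ stay bounded, and we may assume that they converge.

Suppose that $s_i\to0$. Then $q_i$ tends weakly to a point mass. Lower semicontinuity of the divergence forces $m_i\to0$ and $\liminf\mathrm{KL}(q_i\|f)\ge-\log(1-p)$. Replace $q_i$ by
$$f_\eta=(1-\eta)\delta_0+\eta\,\mathcal N(0,v_s),$$
set $m_i=0$ and $\Sigma_{ii}=\eta v_s$, and set the other entries in row and column $i$ of $\Sigma$ to zero. Matched states remain matched. The third term of (4) does not increase, because $\det\Sigma\le\Sigma_{ii}\det\Sigma_{-i,-i}$. Hence $F$ changes by at most
$$\tfrac12\eta v_s\|X_i\|^2+\mathrm{kl}(\eta\|p)+\log(1-p)+o(1)=\eta\log\eta+O(\eta)+o(1).$$
For small fixed $\eta$ this has a negative limit, which contradicts minimality.

So $v(\omega)$ converges to a point with $v_2\succ0$. Parametrize the inner problems by $\tilde v_1$ and the ratios $\tilde v_{2i}/v_{2i}$. This exhibits $D_{\rm u}$ and $D_0$ as suprema of lower semicontinuous functions of $v$, so the limit is a minimizer. At any minimizer of $D_{\rm u}$, (5) forces the nonnegative brackets in (6) to vanish. Then $v=v(\omega(v))$ with $\omega(v)$ matched, which is the fixed-point condition.

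Next let $\varepsilon\downarrow0$. A minimizer of $D_0$ is feasible for small $\varepsilon$, and $D_\varepsilon\le D_0$ there. So $\limsup D_\varepsilon^\star\le D_0^\star$. By (7), near-minimizers of $D_\varepsilon$ have $F$ bounded uniformly in $\varepsilon$, and hence have bounded $s$. A second use of (7) gives $D_\varepsilon^\star\ge D_0^\star-O(\varepsilon)$. This proves the first sentence of Theorem 1.

We send $\varepsilon$ to zero first because a fixed margin creates a separate boundary effect. Apply (6) at $v_1=0$, $v_2=3\varepsilon$, with $m=0$, $q_i=f$ and $\Sigma=(X^{\rm T}X+2\varepsilon I)^{-1}$. Together with (7), this gives
$$0\le D_\varepsilon^\star+\frac d2\log\frac32\le\frac12\|y\|^2+\frac12\log\det\Big(I_n+\frac{XX^{\rm T}}{2\varepsilon}\Big)+\varepsilon dpv_s .$$
Thus the constant $\log2$ in [4] can be replaced by $\log\frac32$, and the new constant is exact whenever the right side is $o(d)$.

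### 3.4 States of Low Energy

From now on the data are random and (3) holds. Let $S_0$ be the support of $w^0$. With probability tending to one,
$$|S_0|+\|w^0\|^2/v_s=o(n/\ell^2),\qquad \|\xi\|^2=(1+o(1))n,\qquad \max_i\big|\|X_i\|^2-1\big|=o(1).\tag{12}$$
The first estimate is Markov's inequality. The others are chi-squared concentration, with $\log d=o(n)$. Condition on $w^0$ and $\xi$, and split the indices outside $S_0$ into two sets $\mathcal I$ and $\mathcal I'$, each of size at least $d/3$.

**Sparse fits.** Let $r\ne0$ be independent of the columns in $\mathcal I$, with $\|r\|^2\le Cn$. Fix $c\in\{1,2\}$ and $\delta>0$. With probability tending to one, there is a vector $a$ supported on $O(nb/\ell)$ indices of $\mathcal I$ such that
$$\|a\|^2=O(n),\qquad\|r-Xa\|^2\le n\ell^{-c},\qquad\frac12\sum_i\log(1+\ell a_i^2)\le(\beta_c+\delta)\Delta,\tag{13}$$
where $\beta_1=3/8$ and $\beta_2=1/2$.

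We prove this with a variant of the successive encoder for sparse regression codes [12]. Let $h=\lceil n/\ell\rceil$ and $G=\lceil(c+\delta)b/2\rceil$. Take $Gh$ disjoint blocks in $\mathcal I$, each of size $\lfloor d/(3Gh)\rfloor=e^{\ell+o(\ell)}$. Start from $r_0=r$. At step $j$, choose the column in block $j$ whose squared cosine $\kappa_j$ with $r_{j-1}$ is largest. Obtain $r_j$ by subtracting the projection of $r_{j-1}$ on that column, and record the coefficient in $a$. Then $\|r_j\|^2=(1-\kappa_j)\|r_{j-1}\|^2$.

Each block is independent of the preceding residual, so by rotation invariance all the $\kappa_j$ have the same law. The largest of $e^{\ell+o(\ell)}$ independent squared standard normals is $(2+o_P(1))\ell$. Hence $h\kappa_j\to2$ in probability, and $\mathbb E\sum_j(2/h-\kappa_j)_+=o(b)$. By Markov's inequality,
$$\|r_{gh}\|^2\le Cn\,e^{-2g+o_P(b)}\qquad\text{simultaneously for }0\le g\le G.$$
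The case $g=G$ gives the second bound in (13).

By Pythagoras and (12), the squared coefficients recorded after step $gh$ sum to at most $2\|r_{gh}\|^2$. The case $g=0$ gives the first bound. Jensen's inequality on each group of $h$ steps gives the third:
$$\frac12\sum_i\log(1+\ell a_i^2)\le\frac h2\sum_{g<G}\log\big(1+\ell^2e^{-2g+o_P(b)}\big)=\frac\Delta4\Big[\int_0^{c+\delta}(2-x)_+\,dx+o_P(1)\Big].$$

**Inexpensive marginals.** For scalars $\mu$ and $s\ge1+\ell\mu^2$, let $\tau=1/(1+\ell)$ and
$$q_{\mu,s}=(1-\tau)\delta_0+\tau\,\mathcal N\big(\mu/\tau,\ (s-\ell\mu^2)/\tau\big).$$
This distribution has mean $\mu$ and variance $s$. By (3),
$$\mathrm{KL}(q_{\mu,s}\|f)\le\tau\log\frac{\sqrt{v_s}}p+\log\frac1{1-p}+\frac{\mu^2+s}{2v_s}\le C+\frac{\mu^2+s}{\ell^2}.\tag{14}$$
A nonzero mean therefore avoids the price $\log(1/p)$, provided that its variance is inflated.

**The constrained energy.** Obtain $a$ from (13) with $r=\xi$ and $c=1$, and let $U$ be its support. Take $m=w^0+a$. Let $\Sigma$ be diagonal, with entries $1$ on $S_0\cup U$ and $\eta v_s$ elsewhere. Take $q_i=\mathcal N(w_i^0,1)$ on $S_0$, $q_i=q_{a_i,1+\ell a_i^2}$ on $U$, and $q_i=f_\eta$ elsewhere. Let $\eta\downarrow0$.

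The first two terms of (4) are $O(nb/\ell)$. The divergences sum to $o(n/\ell)$ on $S_0$ by (3) and (12), to $O(nb/\ell)$ on $U$ by (14), and to at most $2pd$ elsewhere. All of these are $o(\Delta)$. The third term of (4) equals $\frac12\sum_i\log(1+\ell a_i^2)$. Therefore $D_0^\star\le(\frac38+\delta+o(1))\Delta$.

**The unconstrained energy.** The Gaussian must now carry the inflated variances as well. Apply (13) again, with the columns in $\mathcal I'$, with $r=Xa$ and with $c=2$. This gives a vector $a'$ whose support $U'$ is disjoint from $S_0\cup U$. Keep $m=w^0+a$ and set
$$\Sigma=\Sigma^0+\ell\,(a-a')(a-a')^{\rm T},$$
where $\Sigma^0$ is diagonal with entries $1$ on $S_0\cup U\cup U'$ and $\eta v_s$ elsewhere. On $U'$ take $q_i=q_{0,1+\ell a_i'^2}$, and leave the other $q_i$ as before. This state is matched.

The rank-one term adds only $\ell\|X(a-a')\|^2\le n/\ell$ to the trace in (4). The new divergences add $O(nb/\ell)$ by (14). Since $\det\Sigma\ge\det\Sigma^0$, the third term is at most $\frac12\sum_i[\log(1+\ell a_i^2)+\log(1+\ell a_i'^2)]$. Therefore $D_{\rm u}^\star\le(\frac78+2\delta+o(1))\Delta$. As $\delta$ is arbitrary, both upper bounds in Theorem 1 follow.

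### 3.5 Matching Lower Bounds

**Estimates on the design.** Let $X_T$ consist of the columns indexed by $T$. With probability tending to one, the following hold for all nonempty $T$ in the stated ranges, where $t=|T|$:
$$\|X_T\|^2\le C(1+t\ell/n)\qquad(t\le n),\tag{15}$$
$$\det(X_T^{\rm T}X_T)\ge5^{-t}\qquad(t\le n/2),\tag{16}$$
$$\log^+\frac n{\operatorname{dist}(\xi,\operatorname{span}X_T)^2}+\log^+\big\|(X_T^{\rm T}X_T)^{-1}\big\|\le(2+o(1))\frac{t\ell}n+C\qquad(t\le n/\sqrt\ell).\tag{17}$$
The last estimate says that fitting the noise and containing a near-null vector both require columns, and that the two requirements add.

There are at most $(ed/t)^t\le e^{t\ell+n}$ sets of size $t\le n$. Estimate (15) follows by a union bound from $\Pr(\|X_T\|>1+\sqrt{t/n}+z)\le e^{-nz^2/2}$ [13], with $z^2=2t\ell/n+4$.

For the other two we use
$$\mathbb E(n/\chi^2_\nu)^k=\prod_{j=1}^k\frac n{\nu-2j}\qquad\text{for integers }1\le k\le\nu/2-1.$$
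The determinant in (16) is a product of $t$ independent variables $\chi_\nu^2/n$ with $\nu\ge n/2$. For $k=\lfloor n/8\rfloor$, each of the above moments is at most $4^k$. So (16) fails with probability at most $\sum_{t\ge1}d^t(4/5)^{kt}\to0$.

For (17), fix $T$ and a unit vector $z$, and let $W=(X_T^{\rm T}X_T)^{-1}$. Given $X$, the squared distance is $\chi^2_{n-t}$. It is thus independent of $z^{\rm T}Wz$, which is distributed as $n/\chi^2_{n-t+1}$. For $k=\lfloor(n-t)/2\rfloor-1$, both moments are at most $(n/2)^k/k!\le e^{n/2}$. Hence
$$\Pr\big(\log^+(n/\operatorname{dist}^2)+\log^+(z^{\rm T}Wz)>x\big)\le e^{2n-kx}.$$
Take $x=(t\ell+5n)/k$. Sum over all $T$ and over a $1/4$-net of at most $9^t\le e^n$ unit vectors, on which $\|W\|\le2\max_z z^{\rm T}Wz$. The total probability is at most $ne^{-n}$. Since $k=(\frac12-o(1))n$, this proves (17).

**Counting large coordinates.** Work on the event where (12) and (15) to (17) hold. Consider any state with $F\le\Delta$. All estimates below are uniform over these states. Take $\Lambda=\ell/(2A)$, so that $dc_\Lambda\le dpe^\Lambda=o(\Delta)$. Every term on the right of (9) is then $O(\Delta)$.

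Let $H=\sum_i\log(1+\gamma_i/5)$. If $H\le n/4$, expansion in principal minors and (16) give
$$\det(I+X\Gamma X^{\rm T})\ge\sum_{|T|\le n/2}\ \prod_{i\in T}\frac{\gamma_i}5\ge\frac12e^H .$$
The last step is Markov's inequality for the random set that contains each $i$ independently with probability $\gamma_i/(5+\gamma_i)$. Its expected size is at most $H$. If $H>n/4$, scaling $\Gamma$ down shows that the determinant is at least $\frac12e^{n/4}$, which (11) excludes. Thus
$$H\le2F+o(\Delta),\qquad\text{and so}\qquad\sum_i\min(\gamma_i,1)\le C\Delta.\tag{18}$$

For $0\le x\le2$, let $T_x=\{i:\gamma_i>\ell^x\}$ and $N(x)=|T_x|\le C\Delta$. The derivative of $\log(1+\ell^x/5)$ in $x$ is $b\ell^x/(5+\ell^x)$. Hence, for any fixed $\delta\in(0,1)$,
$$2F+o(\Delta)\ge H\ge(1-o(1))\,b\int_\delta^{2-\delta}N(x)\,dx.\tag{19}$$

Let $B$ be the complement of $T_x$, and let $M_x$ be $\Gamma_B^{1/2}X_B^{\rm T}X_B\Gamma_B^{1/2}$ padded with zeros. By (18), the numbers $\gamma_i/\ell^x$, $i\in B$, lie in $[0,1]$ and sum to at most $C\Delta$. They therefore form a convex combination of indicators of sets of size at most $\lceil C\Delta\rceil$. The nonzero eigenvalues of $M_x$ are those of $\sum_{i\in B}\gamma_iX_iX_i^{\rm T}$, so (15) gives
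$$\|M_x\|\le Cb^2\ell^x,\qquad\operatorname{tr}M_x\le C\Delta\ell^x.\tag{20}$$
Together with (9), this implies
$$\|X_{B'}m_{B'}\|^2\le\|M_x\|\sum_im_i^2/\gamma_i\le Cnb^4\ell^{x-2}\qquad\text{for every }B'\subseteq B.\tag{21}$$

**The constrained energy.** Put $T=T_x\cup S_0\cup\{1\}$, so that $|T|=N(x)+o(n/\ell)\le n/\sqrt\ell$. Since $y-\xi$ lies in the span of $X_T$,
$$\operatorname{dist}(\xi,\operatorname{span}X_T)^2\le2\|y-Xm\|^2+2\|X_Bm_B\|^2\le Cnb^4(\ell^{-1}+\ell^{x-2}).$$
The first term of (17) is therefore at least $b\,[\min(1,2-x)-o(1)]$. So, uniformly in $x$,
$$N(x)\ge\frac{nb}{2\ell}\big[\min(1,2-x)-o(1)\big].\tag{22}$$
The integral of $\min(1,2-x)$ over $[0,2]$ is $3/2$. Insert (22) into (19) and let $\delta\downarrow0$. This gives $F\ge(\frac38-o(1))\Delta$.

**The unconstrained energy.** Suppose in addition that the state is matched. By the second inequality in (9), at most $Cn/\ell$ indices have $\rho_i>b^2/\ell$. By (22), eventually $N(2-\delta)\ge\delta nb/(3\ell)$. So at least $n/\ell$ indices of $T_{2-\delta}$ have $\rho_i\le b^2/\ell$. Each of them satisfies $\ell^{2-\delta}<\gamma_i\le Cb^2s_i=Cb^2\Sigma_{ii}$. Writing $\Sigma_{T_x}$ for the principal submatrix, we get
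$$\operatorname{tr}\Sigma_{T_x}\ge n\ell^{1-\delta}/(Cb^2)\qquad\text{for }x\le2-\delta.\tag{23}$$

The design nearly annihilates this variance. To see this, apply (10) with $M=-M_x/(2g)$, where $g=Cb^2\ell^x$ is the bound in (20). Since $\log(1-t)\ge-2t$ on $[0,\frac12]$,
$$\operatorname{tr}(X_B\Sigma_BX_B^{\rm T})=\operatorname{tr}(M_xR)\le2gJ(R)+2\operatorname{tr}M_x\le Cnb^4\ell^{x-1}.$$
Now average $\|X_{T_x}u_{T_x}\|^2\le2\|Xu\|^2+2\|X_Bu_B\|^2$ over $u\sim\mathcal N(0,\Sigma)$. This gives
$$\operatorname{tr}(X_{T_x}\Sigma_{T_x}X_{T_x}^{\rm T})\le Cnb^4\ell^{x-1}.$$
Comparison with (23) shows that the smallest eigenvalue of $X_{T_x}^{\rm T}X_{T_x}$ is at most $Cb^6\ell^{x-2+\delta}$. The same bound holds for the larger set $T$. Both terms of (17) now contribute, and for $x\le2-\delta$,
$$N(x)\ge\frac{nb}{2\ell}\big[\min(1,2-x)+2-x-\delta-o(1)\big].$$
The integral of $\min(1,2-x)+2-x$ over $[0,2]$ is $7/2$. Letting $\delta\downarrow0$ in (19) gives $F\ge(\frac78-o(1))\Delta$. By (5), this completes the proof of Theorem 1. ∎

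## 4 Comparison with Exact Inference

We now compare the points of low energy with the exact posterior. For a new feature vector distributed like a row of $X$, the excess test error of an estimate $m$ is $\|m-w^0\|^2/n$.

**Theorem 2.** *For the random data of Section 3, under (3), the following hold.*

*(a) Let $D$ be $D_{\rm u}$ or $D_0$. With probability tending to one, at every $v$ with $D(v)\le\Delta$, and hence at every global minimizer, the mean $m$ of $\mathcal Q$ satisfies*
$$\|y-Xm\|^2\le2\sigma^2\Delta,\qquad\|X(m-w^0)\|^2=(1+o(1))\,n\sigma^2,\qquad\|m-w^0\|^2\ge\frac{n\sigma^2}{C\log\ell}.$$

*(b) For a draw $w'$ from the exact posterior, both $\|X(w'-w^0)\|^2$ and $\|w'-w^0\|^2$ are $O_P(n\sigma^2\ell e^{-\ell/A})$.*

*(c) The exact evidence satisfies $-\log\mathcal P(y|X)=\frac n2\log(2\pi\sigma^2)+\frac n2+o_P(n)$. The EP fixed point of lowest energy overestimates it by a factor $e^{n/2+o_P(n)}$.*

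The first bound in (a) follows from (4) and (7), and the second then follows from (12). For the third we use the observation that a sparse fit to noise needs large coefficients [14]. Let $T=T_1\cup S_0$. By (18), $|T|\le Cnb/\ell$, so (15) gives $\|X_T\|^2\le Cb$. By (21), $\|X_{T^c}m_{T^c}\|^2=o(n)$. Hence
$$(1-o(1))\,n\le\|X_T(m-w^0)_T\|^2\le Cb\,\|m-w^0\|^2 .$$

For (b), let $\mathsf I$ be the mutual information between $w^0$ and $y$ given $X$. Conditioning on $S_0$ and using the inequalities of Hadamard and Jensen,
$$\mathsf I\le dp\log(e/p)+\tfrac12dp\log(1+v_s)=O(n\ell e^{-\ell/A}).$$
In a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean square error [15]. That error is nonincreasing in the ratio, so the Bayes risk for $Xw^0$ is at most $2\mathsf I$. A posterior draw has twice the Bayes risk, which gives $\mathbb E\|X(w'-w^0)\|^2\le4\mathsf I$. The vector $w'$ has the prior law, so $w'-w^0$ has $o_P(n/\ell)$ nonzero entries. Estimate (17) then gives $\|w'-w^0\|^2\le C\|X(w'-w^0)\|^2$ with probability tending to one.

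For (c), let $\iota=\log\mathcal N(y|Xw^0,I)-\log\mathcal P(y|X)$. Then $\mathbb E\iota=\mathsf I$ and $\mathbb Ee^{-\iota}=1$, so $\mathbb E|\iota|\le\mathsf I+2=o(n)$. Since $-\log\mathcal P(y|X)=\frac n2\log2\pi+\frac12\|\xi\|^2+\iota$, the first claim follows. The second follows from Theorem 1. ∎

Three further consequences follow. First, under (3), any EP fixed point with $\|X(m-w^0)\|^2=o(n\sigma^2)$ lies at least $(\frac12-o_P(1))n$ above the minimum, by the first term of (4). Choosing the fixed point of lowest energy discards all such points.

Second, since $3/8<7/8$, the minimizers of $D_0$ are unmatched with probability tending to one. The constraints are active there, and these minimizers are not fixed points of unconstrained EP.

Third, the failure persists when $d$ is proportional to $n$. Take $d=\alpha n$, $p=\alpha^{-2}$ and $v_s/\sigma^2=\alpha$, and fix $\delta>0$. For every sufficiently large integer $\alpha$ and all large $n$, with probability at least $1-\delta$, every lowest fixed point has $\|y-Xm\|^2\le\delta n\sigma^2$ and overestimates the evidence by at least $e^{(1/2-\delta)n}$. Otherwise we could choose counterexamples with $\alpha\to\infty$ and $n\ge(\log\alpha)^2$. They would satisfy (3) with $A=2$ and contradict Theorem 2.

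## 5 Conclusions

We have evaluated the minimum of the EP energy in the LRMSSP for well-specified data and Gaussian designs satisfying (3). To leading order it is the negative log likelihood of a perfect fit. The next term is $\frac78\Delta$ without constraints and $\frac38\Delta$ with nonnegative precisions. Within the range (3), neither term depends on the sparsity level or on the slab variance. A feature can enter the EP mean at a cost of order $\log\ell$, where the prior charges order $\ell$ for including it. The global minimizers use this discount to fit the noise.

These results concern the global minimum and the points of nearly minimal energy. A descent method that reaches such a point keeps overfitting, but we have not shown that standard initializations lead there. EP may well stop at an accurate fixed point of higher energy. Also, $(\log\ell)^2/\ell$ decays slowly, so the limits say nothing about problems as small as those simulated in [4].

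## References

[1] T. P. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001. arXiv:1301.2294.

[2] T. Heskes and O. Zoeter. Expectation propagation for approximate inference in dynamic Bayesian networks. *UAI*, 2002.

[3] M. Opper and O. Winther. Expectation consistent approximate inference. *Journal of Machine Learning Research*, 6, 2005.

[4] J. M. Hernández-Lobato and D. Hernández-Lobato. Convergent expectation propagation in linear models with spike-and-slab priors. arXiv:1112.2289, 2011.

[5] B. Çakmak, M. Opper, B. H. Fleury and O. Winther. Self-averaging expectation propagation. arXiv:1608.06602, 2016.

[6] J. Qiu and S. Sen. The TAP free energy for high-dimensional linear regression. arXiv:2203.07539, 2022.

[7] Z. Yu and J. Liu. Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures. arXiv:2506.20768, 2025.

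[8] M. Celentano, Z. Fan, L. Lin and S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442, 2023.

[9] J. P. Cunningham, P. Hennig and S. Lacoste-Julien. Gaussian probabilities and expectation propagation. arXiv:1111.6832, 2011.

[10] N. K. Bakirov and G. J. Székely. Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences*, 139, 2006.

[11] M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *Journal of Machine Learning Research*, 1, 2001.

[12] R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60, 2014.

[13] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

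[14] N. S. Chatterji and P. M. Long. Foolish crowds support benign overfitting. arXiv:2110.02914, 2021.

[15] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.
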